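\documentclass[journal, a4paper, technote]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Largest Negative Redundancy of Uniquely Decodable Codes for Stationary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai and Leonardi showed that a symbol-by-symbol code, when it is required to be decodable only on the sequences that a given source can produce, may use half a bit less than the entropy of the encoded symbols. We determine how large this saving can be. Over all stationary sources and all such $D$-ary codes with mean codeword length at most $L$, where $L\geq D$, the supremum of
\[
H(X_1,\ldots,X_n)-E[l(X_1\cdots X_n)]
\]
is shown to be
\[
\log L+\log\min\{n,\log L\}+O(1)
\]
for every $n$, with an error term bounded in terms of $D$ only. The saving is thus bounded independently of $n$, whatever the memory of the source. For a fixed source and code, its limit as $n\to\infty$ is at most $\log L$. When $L$ is a power of $D$, this value is attained at every $n$ by a first order Markov source on a countable alphabet.
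\end{abstract}

\section{Introduction}

The converse theorem for variable length codes is usually derived from the work of McMillan \cite{mcmillan}. If all concatenations of codewords are distinct, then Kraft's inequality holds, and the first $n$ symbols $X_1^n=(X_1,\ldots,X_n)$ of any source satisfy
\begin{equation}\label{eq:classic}
E[l(X_1^n)]\geq H(X_1^n),
\end{equation}
where $l(\cdot)$ is the length of the encoding. Throughout the paper the code alphabet is $\{0,\ldots,D-1\}$, $D\geq2$, and entropies and logarithms are to the base $D$ unless indicated otherwise.

Dalai and Leonardi \cite{DL05,DL08} observed that a decoder only has to distinguish the sequences that the source can emit, and that \eqref{eq:classic} may then fail. They gave a binary code for a four-symbol Markov source whose \emph{gain}
\[
G_n=H(X_1^n)-E[l(X_1^n)]
\]
is half a bit for every $n$. For Markov sources they replaced Kraft's inequality with a condition on a spectral radius, and they pointed to constraints of higher order as a case of particular interest. Recently Della Fiore \cite{dellafiore} raised the gain for the same source to at least $1/2+c/\sqrt n$ bits, for some $c>0$ and all large $n$, using an injective code that does not operate symbol by symbol.

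Two kinds of limits on the gain are available in the literature. The first comes from one-to-one codes. Alon and Orlitsky \cite{alon} proved that an injective binary code for a variable with entropy $H$ bits saves at most $\log_2(H+1)+\log_2e$ bits. This leaves room for a gain of order $\log n$. The second is due to Merhav \cite{merhav-fs}, who obtained the bound $2\log_2s+(s-1)l_{\max}$, independent of $n$, for irreducible information lossless encoders with $s$ states and at most $l_{\max}$ output bits per step. This relies on a finite state structure, which the constraints of a general stationary source need not have.

In this paper we find the largest gain up to an additive constant. For stationary sources and symbol-by-symbol codes of mean codeword length at most $L$, $L\geq D$, it is
\begin{equation}\label{eq:answer}
\log L+\log\min\{n,\log L\}+O(1).
\end{equation}
Here and below, implied constants depend only on $D$. A one-to-one code of expected length $nL$ can gain $\log(nL)+O(1)$ at best. So, up to $n$ of the order of $\log L$, nothing but a constant is lost by encoding one symbol at a time and leaving the decoder ignorant of $n$. Beyond that point the largest gain stops growing. Most of our work goes into constructing sources that attain \eqref{eq:answer}.

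Section \ref{sec:example} embeds the example of \cite{DL08} in a family of Markov sources with gain as large as $\log L$. Section \ref{sec:main} states the main theorem and proves the converse. Section \ref{sec:constr} contains the matching constructions, and Section \ref{sec:remarks} discusses some consequences.

\section{A Family of Examples}\label{sec:example}

Fix $k\geq1$. Let $\mathcal P$ be a finite or infinite prefix code with Kraft sum $1$, all of whose words have length at least $k$, and suppose that $L=\sum_{v\in\mathcal P}|v|D^{-|v|}$ is finite. For $v\in\mathcal P$, let $v^-$ denote $v$ without its last $k$ digits.

\vspace{0.2cm}
\noindent\textbf{The source and its code}

Let $Z_1,Z_2,\ldots$ be independent uniform digits, and put $U_i=Z_{i+k}-Z_i \bmod D$. The digits $Z_1,\ldots,Z_k,U_1,U_2,\ldots$ are again independent and uniform. Parse $U_1U_2\cdots$ into words $V_1,V_2,\ldots$ of $\mathcal P$. These words are i.i.d., with entropy $L$. Cut $Z_1Z_2\cdots$ into consecutive pieces $X_1,X_2,\ldots$ of lengths $|V_1|,|V_2|,\ldots$. The pieces are the source symbols, and each piece is its own codeword.

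Let $A_i$ consist of the first $k$ digits of $X_i$. Then $X_i$ and $(A_i,V_i^-)$ determine each other. For each value of $V_i$, the word $A_{i+1}$ is a bijective function of $A_i$. Hence $(A_2,V_2,V_3,\ldots)$ has the law of $(A_1,V_1,V_2,\ldots)$, and the source is stationary.

A decoder that receives $X_1\cdots X_n=Z_1^r$ can compute
\[
U_1^{r-k}=V_1\cdots V_{n-1}V_n^- .
\]
Since $V_n^-$ is a proper prefix of a word of $\mathcal P$, this string reveals $n$ and all the cuts. The code is thus decodable for this source. Moreover, knowing $X_1^n$ amounts to knowing the independent variables $A_1,V_1,\ldots,V_{n-1},V_n^-$. Given these, the law of the later symbols depends only on $(A_n,V_n^-)$, so the source is first order Markov. We also get $H(X_1^n)=k+(n-1)L+H(V_1^-)$, that is,
\begin{equation}\label{eq:family}
G_n=k-H(V_1\mid V_1^-)\qquad\text{for all }n\geq1 .
\end{equation}

\vspace{0.2cm}
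\noindent\textbf{Choosing the prefix code}

For $D=2$, $k=1$ and $\mathcal P=\{0,10,11\}$, the codewords are $0,1,01,10$ and \eqref{eq:family} equals $1/2$. This is exactly the example of \cite[Sec.~II]{DL08}.

Now let $\mathcal P$ consist of the words in which $0^{k-1}1$ occurs at the end and nowhere else. The mean waiting time for a pattern of length $k$ that cannot overlap itself is $D^k$ \cite{nielsen}, so $L=D^k$. Since $V_1^-$ determines $V_1$, we have
\begin{equation}\label{eq:exact}
G_n=k=\log L\qquad\text{for all }n\geq1 .
\end{equation}
This source is ergodic. Indeed, the word $0^{k-1}1\in\mathcal P$ adds the vector $0^{k-1}1$ to $A_i$, and for $1\leq j<k$ the word $1^j0^{2k-j-1}1\in\mathcal P$ adds $1^j0^{k-j}+0^{k-1}1$. These vectors generate $\mathbb Z_D^k$, so the Markov chain is irreducible.

To obtain a finite alphabet, truncate the tree of $\mathcal P$ at depth $T\geq2k$. The chain stays irreducible and the mean length is at most $D^k$. By \eqref{eq:family} the gain is at least $k\Pr(|V_1|<T)$, which tends to $k$ as $T\to\infty$.

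\section{The Gain for Stationary Sources}\label{sec:main}

\subsection{Definitions and main result}

From now on a source is a stationary process on a finite or countable alphabet. A code assigns a nonempty $D$-ary word to each symbol and encodes sequences by concatenation. A finite sequence is \emph{producible} if it has positive probability.

\begin{definition}[Dalai and Leonardi \cite{DL08}]
A code is \emph{uniquely decodable for the source} $X$ if its encoding map is injective on the set of all finite producible sequences.
\end{definition}

\begin{definition}
$\Gamma(n,L)$ is the supremum of $G_n$ over all stationary sources $X$ and all codes that are uniquely decodable for $X$ and satisfy $E[l(X_1)]\leq L$.
\end{definition}

\begin{thm}\label{th:main}
For all integers $n\geq1$ and all real $L\geq D$,
\[
\Gamma(n,L)=\log L+\log\min\{n,\log L\}+O(1).
\]
The same holds if the supremum is restricted to ergodic sources with finite alphabets.
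\end{thm}

\subsection{A converse theorem}

As in Karush's proof of McMillan's theorem \cite{karush} and in \cite{DL08}, we count the sequences with a given encoded length. We weight the lengths exponentially, a known device for one-to-one codes (see \cite[Sec.~4.1]{merhav-slb}). The improvement comes from counting all block lengths together.

\begin{thm}\label{th:converse}
Let a code be uniquely decodable for a stationary source, with $E[l(X_1)]=L<\infty$. Then, for every $\theta>0$,
\begin{equation}\label{eq:joint}
\sum_{k\geq1}D^{G_k}e^{-\theta k}\leq L/\theta .
\end{equation}
Furthermore, $\limsup_{n}G_n\leq\log L$ and, for every $n$,
\begin{equation}\label{eq:upper}
G_n\leq\log\bigl(e\min\{nL,\;1+2L\ln L\}\bigr).
\end{equation}
\end{thm}

\begin{IEEEproof}
All entropies are finite, since $H(X_1)\leq L+H(l(X_1))$. At most $D^r$ producible sequences, of all block lengths together, have an encoding of length $r$. Summing over the nonempty producible sequences $x$ gives
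\[
\sum_xD^{-l(x)}e^{-\theta l(x)/L}\leq\sum_{r\geq1}e^{-\theta r/L}\leq L/\theta .
\]
If $p$ is the law of $X_1^k$, the sequences of $k$ symbols contribute
\[
E\Bigl[D^{-\log p(X_1^k)-l(X_1^k)}e^{-\theta l(X_1^k)/L}\Bigr]\geq D^{G_k}e^{-\theta k}
\]
by Jensen's inequality. This proves \eqref{eq:joint}.

By stationarity, $G_k=H(X_1^k)-kL$ is concave in $k$, with $G_0=0$. In particular it has a limit, possibly infinite. If $G_k\geq\gamma$ for all large $k$, then multiplying \eqref{eq:joint} by $\theta$ and letting $\theta\to0$ gives $D^\gamma\leq L$. So the limit is at most $\log L$.

Now take $\theta=1/n$ and put $y=G_n\ln D-1$. The term $k=n$ of \eqref{eq:joint} gives $e^y\leq nL$. It remains to show that $e^y\leq1+2L\ln L$, and we may assume $y>0$. Concavity gives $G_k\geq kG_n/n$ for $k\leq n$, whence
\[
L\geq\frac1n\sum_{k=1}^ne^{yk/n}\geq\frac{e^y-1}{y}\geq e^{y/2}.
\]
Thus $y\leq2\ln L$ and $e^y\leq1+Ly\leq1+2L\ln L$.
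\end{IEEEproof}

The right hand side of \eqref{eq:upper} increases with $L$, so the upper bound of Theorem \ref{th:main} follows.

\section{Sources That Attain the Bound}\label{sec:constr}

For bounded $L$, the lower bound of Theorem \ref{th:main} is given by a source of independent uniform digits, for which $G_n=0$. We therefore assume that $L$ exceeds a sufficiently large constant depending only on $D$.

The symbols will again be their own codewords. We shall make the digits of $n$ consecutive symbols almost uniform, so that the gain is essentially the entropy of the positions of the cuts. The decoder will read these positions from the length of the string. Longer sequences will contain a repetition, by which they can be recognized and decoded.

\subsection{Preliminary lemmas}

A \emph{Sidon set} is a set of integers in which a nonzero difference determines the ordered pair that produces it. For every $J$ there is a Sidon set of $J$ integers in $[0,8J^2)$. This follows from the construction of Erd\H{o}s and Tur\'an \cite{erdos}, which gives $p$ such integers below $2p^2$ for each prime $p$.

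A word is \emph{square-free} if it contains no block $uu$ with $u$ nonempty. Let $C_j$ be the number of square-free words of length $j$ on six letters. The next lemma is not new. Its first part uses Rosenfeld's counting argument \cite{rosenfeld}, and its second is a case of the bounded supermultiplicativity studied by Bui and Rosenfeld \cite{bui}. We include a proof to fix the constants.

\begin{lem}\label{lem:sqfree}
For all $i,j\geq0$, we have $4C_j\leq C_{j+1}\leq6C_j$ and $C_{i+j}\geq\frac49C_iC_j$.
\end{lem}

\begin{IEEEproof}
The square-free words of length $j$ have $6C_j$ extensions by one letter. An extension that is not square-free ends in a square $uu$. If $|u|=p$, it is determined by its first $j+1-p$ letters. By induction,
\[
C_{j+1}\geq6C_j-\sum_{p\geq1}4^{1-p}C_j\geq4C_j .
\]
Next, suppose that the concatenation of two square-free words of lengths $i$ and $j$ contains a square $uu$ with $|u|=p$. The square crosses the junction, so it has at most $2p-1$ possible positions. Delete a copy of $u$ that contains or touches the junction. What remains is a prefix of the first word and a suffix of the second, of total length $i+j-p$. Given $p$ and the position, they determine both words. The fraction of such pairs is therefore at most $\sum_{p\geq1}(2p-1)4^{-p}=5/9$.
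\end{IEEEproof}

We use these words to build a process whose trajectories have high entropy and yet are determined by their endpoints. For digraphs, property (a) below is known as $K$-geodecity (see \cite{tuite}).

\begin{lem}\label{lem:walk}
Let $q,t\geq1$ be integers, $K=qt$ and $N=tC_q$. There is a stationary process $(S_i)_{i\in\mathbb Z}$ on a set of $N$ states with the following properties.
\begin{itemize}
\item[(a)] Among all producible sequences $s_0^k$ with $0\leq k\leq K$, the pair $(s_0,s_k)$ determines $k$ and $s_0^k$. In particular, $s_k\neq s_0$ if $1\leq k\leq K$.
\item[(b)] Each of these sequences has probability at most $14\cdot6^{\,q-\lfloor k/t\rfloor}\,t/N^2$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
A uniformly chosen square-free word of length $i+h+j$ shows a given word of length $h$ after its first $i$ letters with probability at most
\[
C_iC_j/C_{i+h+j}\leq(9/4)^2/C_h\leq6/C_h .
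\]
Place the origin at a uniformly chosen letter, let the length grow, and take a subsequential limit. This yields a stationary square-free process $Y$ in which every word of length $h$ has probability at most $6/C_h$.

Let $\Phi$ be independent of $Y$ and uniform on $\{0,\ldots,t-1\}$. Write $i+\Phi=jt+\phi$ with $0\leq\phi<t$, and put $S_i=(\phi,Y_{j+1}^{j+q})$. This process is stationary. For $k\leq K$, specifying $S_0^k$ amounts to specifying $\Phi$ and $Y_1^{q+d}$, where $d=\lfloor(\Phi+k)/t\rfloor$ satisfies $\lfloor k/t\rfloor\leq d\leq q$. Part (b) follows, since
\[
C_{q+d}\geq6^{d-q}C_{2q}\geq\tfrac49\,6^{d-q}C_q^2 .
\]

For (a), consider two sequences from $(\phi,u)$ to $(\phi',u')$. They correspond to square-free words $y,y'$ of lengths $q+d,q+d'$, say with $d'\leq d\leq q$. Both words begin with $u$ and end with $u'$. If $d'<d$, then for $1\leq i\leq d-d'$ we have
\[
y_{d+i}=u'_i=y'_{d'+i}=y_{d'+i},
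\]
so $y$ contains a square. Hence $d=d'$. Then $y=y'$, because $u$ and $u'$ cover both words, and $k=dt+\phi'-\phi$ for both sequences.
\end{IEEEproof}

The last lemma takes care of ergodicity and of the alphabet.

\begin{lem}\label{lem:ergodic}
Let a code of finite mean length be uniquely decodable for a stationary source $X$. Suppose that some word $f=1^i0^j$, $i,j\geq1$, occurs in no encoded producible sequence. Then, for every $n$ and $\varepsilon>0$, there are a stationary ergodic source with finite alphabet and a code uniquely decodable for it, with mean length at most $E[l(X_1)]+\varepsilon$ and gain at least $G_n-\varepsilon$ at block length $n$.
\end{lem}

\begin{IEEEproof}
Condition $X_1^J$ on a finite set of probability at least $1-1/J$. Concatenate independent blocks with this law, each followed by a new symbol with codeword $f$, and shift by a uniform phase modulo $J+1$. The result is stationary and ergodic. Since $f$ cannot overlap itself, it occurs in an encoding exactly at the new symbols. The pieces between them are producible by $X$, so the code is uniquely decodable.

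As $J\to\infty$, the upper limit of the mean length is at most $E[l(X_1)]$, and the law of the first $n$ symbols converges to that of $X_1^n$. By Fatou's lemma, the lower limit of their entropy is at least $H(X_1^n)$.
\end{IEEEproof}

In both constructions below, random choices are independent unless stated otherwise.

\subsection{Short blocks: $n\leq L^{1/4}$}\label{sec:short}

Put $q_0=\lfloor\frac18\log_6L\rfloor$, $t=\lceil n/q_0\rceil$ and $q=\lceil n/t\rceil\leq q_0$, and take $S$ from Lemma \ref{lem:walk}. Then
\begin{equation}\label{eq:shortpar}
K\geq n,\qquad N\leq L^{3/8},\qquad n/t\geq\tfrac12\min\{n,q_0\}.
\end{equation}
Let $Q=\lfloor\sqrt L/(20N)\rfloor$ and $M=64N^2Q^2$. Thus $M=\Theta(L)$ and $M\leq L/5$.

\vspace{0.2cm}
\noindent\textbf{The lengths}

Let $(m_i)$ consist of stretches of $n$ ones alternating with stretches of $n$ twos, with uniform phase. Give each stretch a uniform label in $\{1,\ldots,Q\}$, and let $c_i$ be the label at time $i$. The state $\sigma_i=(S_i,m_i,c_i)$ ranges over a set of size $2NQ$. Let $a$ map this set bijectively onto a Sidon set in $[0,M/2)$. The length of the $i$-th codeword will be
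\[
\lambda_i=Mm_i+a(\sigma_i)-a(\sigma_{i-1}),
\]
which lies between $M/2$ and $L/2$.

We claim that, among all $k$ with $1\leq k\leq n$, the sum
\begin{equation}\label{eq:sum}
\sum_{i=1}^k\lambda_i=M\sum_{i=1}^km_i+a(\sigma_k)-a(\sigma_0)
\end{equation}
determines $k$ and $\sigma_0^k$. The difference $a(\sigma_k)-a(\sigma_0)$ is less than $M/2$ in absolute value, so both it and $\sum m_i$ can be read from \eqref{eq:sum}. It is nonzero by Lemma \ref{lem:walk}(a), so it gives $\sigma_0$ and $\sigma_k$. The same lemma then gives $k$ and $S_0^k$. Finally, $(m_i,c_i)$ changes at most once for $0\leq i\leq k$, and $\sum m_i$ locates the change. This proves the claim.

For $k=n$ there is exactly one change, and $(m_i,c_i)_{i=0}^n$ is uniform over $2nQ^2$ values. By Lemma \ref{lem:walk}(b), each value of $\sigma_0^n$ has probability at most
\begin{equation}\label{eq:stateprob}
\frac{84\,t}{N^2}\cdot\frac1{2nQ^2}=O\Bigl(\frac{t}{nL}\Bigr).
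\end{equation}

\vspace{0.2cm}
\noindent\textbf{The digits}

Let $b=\lceil3\log L\rceil$. Call an $n$-tuple of words of length $2b$ \emph{good} if its $n(b+1)$ subwords of length $b$ are all distinct. In a uniform tuple, two such subwords coincide with probability $D^{-b}$, even when they overlap. So at least half of the tuples are good. Choose a good tuple of \emph{headers} $z_1,\ldots,z_n$ uniformly, and extend it with period $n$.

Call a word $y$ of length $\lambda_i-2b$ \emph{admissible} at time $i$ if no header occurs in $z_iyz_{i+1}$ except as its prefix or suffix. Any other window of length $2b$ either has at least $b$ digits in $y$, or has more than $b$ digits in one of $z_i,z_{i+1}$. In the second case goodness prevents it from being a header. The fraction of admissible words is thus at least $1-nLD^{-b}\geq1-1/(2n)$.

Given the headers and the states, choose admissible words $y_i$ independently and uniformly, and put $X_i=z_iy_i$. This source is stationary. Headers occur in its encoding only at the beginnings of codewords.

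\vspace{0.2cm}
\noindent\textbf{Decoding and gain}

The first $2b$ digits of an encoded sequence occur in it a second time if and only if the sequence has more than $n$ symbols. If they do not, the total length gives all the cuts by \eqref{eq:sum}. If they do, their second occurrence gives $\lambda_1+\cdots+\lambda_n$, and hence $\lambda_1$. The decoder then removes the first codeword and repeats. So the code is uniquely decodable for $X$.

A producible $x=x_1^n$ determines $\sigma_0^n$. Given these states, it has probability at most
\[
2\bigl(1-1/(2n)\bigr)^{-n}D^{-l(x)}\leq4D^{-l(x)} .
\]
Together with \eqref{eq:stateprob} this yields $G_n\geq\log(nL/t)-O(1)$, which by \eqref{eq:shortpar} is the required bound. Every header contains a nonzero digit, so Lemma \ref{lem:ergodic} applies with $f=10^j$ for large $j$.

\subsection{Long blocks: $n>L^{1/4}$}

When $n$ is large compared with $L$, the state can no longer contain a counter of symbols. We shall instead let rare patterns of digits, which the decoder can see, determine when the state changes.

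Put $M=2\lfloor L/(40D)\rfloor$. Choose the integer $R$ so that, with $\pi=D^{1-R}$, the number $\mu=n\pi M$ lies in $[L^{1/8},DL^{1/8})$. Let $q\geq2$ be the largest integer such that, with $t=2\lceil\mu/(2q-2)\rceil$, we have $256(tC_q)^2\leq M$. Take $S$ from Lemma \ref{lem:walk}. Increasing $q$ by one multiplies $tC_q$ by at most $6$, and $4^q\leq C_q\leq6^q$. It follows that
\begin{equation}\label{eq:longpar}
N^2=\Theta(L),\quad q=\Theta(\log L),\quad \mu+t\leq K\leq\mu+2t .
\end{equation}

\vspace{0.2cm}
\noindent\textbf{The cuts}

Let $(v_j)$ consist of stretches of $K$ ones alternating with stretches of $K/2$ twos, with uniform phase. Define $\nu_0=0$, $\nu_j-\nu_{j-1}=v_j$ and $\sigma_j=(S_{\nu_j},v_j)$. Let $a'$ map the $2N$ possible states bijectively onto a Sidon set in $[0,32N^2)$. For $\sigma=(s,v)$ put
\[
a(\sigma)=4a'(\sigma)+v\in[0,M/2).
\]
The parity of $a(\sigma)$ gives $v$. If $\sigma\neq\sigma'$, then $a(\sigma')-a(\sigma)\bmod M$ gives $a'(\sigma')-a'(\sigma)$, and hence both states.

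Let $\alpha$ be uniform modulo $2M$, and call $p+\alpha\bmod2M$ the \emph{address} of the position $p\in\mathbb Z$. At each position put a random nonempty \emph{run} of digits. At an odd address this is a word $u$ of nonzero digits, chosen with probability $D^{-|u|}/(D-1)$. At an even address it is $0^i$, chosen with probability $(D-1)D^{-i}$.

A run of at least $R$ zeros is a \emph{marker}. Each even address carries one with probability $\pi$. Number the markers in order, marker $1$ being the first at a nonnegative position. \emph{Gap} $j$ consists of the positions after marker $j$, up to and including that of marker $j+1$. We put a cut just before a position $p$ of gap $j$ exactly when
\begin{equation}\label{eq:cut}
p+\alpha\equiv a(\sigma_j)\pmod{2M/v_j}.
\end{equation}

\vspace{0.2cm}
\noindent\textbf{The records}

Choose $b=O(K\log L)$ so that $D^b\geq4K^2$ and so that the address of marker $j$, together with $\sigma_{j-K-1}^{j}$, can be written as a word $w_j$ of $b$ digits. Draw uniformly $2K$ distinct \emph{tags} $z_1,\ldots,z_K,z'_1,\ldots,z'_K$ of $b$ digits, and extend both sequences with period $K$. Let $\xi_h$, $h\in\mathbb Z$, be uniform words of $b$ digits.

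For $\nu_{j-1}<h\leq\nu_j$, \emph{record} $h$ is the word of $3b$ digits
\[
(z_h,\ \xi_h,\ \xi_{h-K}+w_j),
\]
where the sum is digitwise modulo $D$. Insert these $v_j$ records, in order, after the $R$-th zero of marker $j$. If $v_j=1$, precede the single record by a dummy record, made of $z'_{\nu_j}$ and $2b$ uniform digits. Every marker thus receives $6b$ digits.

The array of runs, records and cuts is stationary in $p$. Indeed, moving the origin preserves the law of $\alpha$ and the runs. It shifts the stationary sequences $v$ and $(S,z,z',\xi)$, each by an amount independent of that sequence.

Let $\mathcal E$ be the event of a cut before position $0$. We have $\Pr(\mathcal E\mid S,v)=v_0/(2M)$. Our source consists of the digit strings $X_1,X_2,\ldots$ between successive cuts, starting at position $0$, under the law conditioned on $\mathcal E$.

We use the standard facts on inducing a stationary process on an event of positive probability \cite{kac,petersen}. The blocks between successive returns form a stationary sequence. Also, the expected sum of a nonnegative quantity over a block is at most its unconditional mean per position divided by the probability of the event. Runs have mean length at most $D$, and $6b\pi\leq1$. Hence $X$ is stationary and
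\[
E[l(X_1)]\leq2M(D+1)\leq L/2 .
\]

\vspace{0.2cm}
\noindent\textbf{Decoding}

The decoder receives the contents of positions $0,\ldots,r-1$, where there are cuts before $0$ and before $r$. It reads from the left, setting aside $6b$ digits whenever a run reaches its $R$-th zero. In this way it finds all the runs and records, the number $r$, and the number $\ell$ of markers. Position $r$ lies in gap $\ell$.

Write $\nu=\nu_\ell$. Apart from dummies, the visible records are $1,\ldots,\nu$. So a tag is repeated if and only if $\nu>K$, and the decoder can tell the following cases apart.

\emph{Case 1: $\ell=0$.} The first digit gives the parity of $\alpha$, and hence $v_0$ by \eqref{eq:cut}. The cuts occur every $2M/v_0$ positions.

\emph{Case 2: $1\leq\nu\leq K$.} By \eqref{eq:cut}, $r\equiv a(\sigma_\ell)-a(\sigma_0)\pmod M$. Since $S_\nu\neq S_0$, this gives $\sigma_0$ and $\sigma_\ell$. Lemma \ref{lem:walk}(a) then gives $\nu$ and $S_0^\nu$. The sequence $v_0^\ell$ changes at most once, since two changes would enclose a whole stretch and force $\nu>K$. It is therefore determined by $v_0,v_\ell,\ell$ and $\nu$, and so $\sigma_0^\ell$ is known.

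The cut at $0$ gives $\alpha\bmod M$, which suffices to apply \eqref{eq:cut} if $v_0=\cdots=v_\ell=2$. Otherwise $v_0=1$ or $v_\ell=1$, and the cut at the corresponding end gives $\alpha\bmod2M$.

\emph{Case 3: $\nu>K$.} The second record of marker $j$ is record $\nu_j$. Its tag has appeared earlier exactly when $\nu_j>K$, and the latest such appearance is in record $\nu_j-K$. The decoder reads $\xi_{\nu_j-K}$ there and recovers $w_j$. This works for all $j\leq\ell$ from some $j\leq K+1$ onwards. It gives $\alpha$ and $\sigma_0^\ell$, and hence all the cuts.

The code is therefore uniquely decodable for $X$.

\vspace{0.2cm}
\noindent\textbf{The gain}

For a producible $x=x_1^n$, let $\ell$ and $\nu$ be as above, and put
\[
g(x)=-\log\Pr(X_1^n=x\mid\mathcal E)-l(x),
\]
so that $G_n=E[g(X_1^n)\mid\mathcal E]$. Given $\alpha,S,v$, the runs at positions $0,\ldots,r-1$ agree with those of $x$ with probability at most $D^{1-l(x)+6b\ell}$, because the factors $D-1$ of adjacent runs cancel. As $\Pr(\mathcal E)\geq1/(2M)$, we always have
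\begin{equation}\label{eq:crude}
g(x)\geq-6b\ell-\log(2DM).
\end{equation}

In Case 2, $x$ also fixes $\alpha\bmod M$, $S_0^\nu$ and $v_0^\ell$. Let $p_S$ and $p_v$ be the unconditional probabilities of the last two values. The visible records involve $2\ell$ different tags, and no variable $\xi_h$ enters them twice. Given $\alpha,S,v$ and the runs, the records therefore agree with those of $x$ with probability at most
\[
D^{-4b\ell}\prod_{i=0}^{2\ell-1}(D^b-i)^{-1}\leq2D^{-6b\ell}.
\]
It follows that
\[
\Pr(X_1^n=x\mid\mathcal E)\leq2M\cdot\frac{p_S\,p_v}{M}\cdot2D^{1-l(x)} .
\]
Call $x$ \emph{typical} if $K-3t\leq\nu\leq K$. For such $x$, Lemma \ref{lem:walk}(b) gives $p_S=O(t/L)$. If $v_0^\ell$ is not constant, it fixes the phase of $v$, so $p_v\leq1/K$. Since $K=qt$, every typical $x$ satisfies
\begin{equation}\label{eq:fine}
g(x)\geq\log(qL)-O(1)-\mathbf 1\{v_0^\ell\text{ constant}\}\log K .
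\end{equation}

If $x$ is typical and $v_0^\ell$ is constant, then $v_0$ is among the first $3t$ terms of its stretch. This has probability at most $4/q$, and at most $8/q$ given $\mathcal E$. Since $\log K=O(q)$, the last term of \eqref{eq:fine} costs $O(1)$ on average.

It remains to show that atypical sequences are negligible. Fix $\alpha,S,v$ for which $\mathcal E$ holds. For $i\geq0$, let $\gamma_i$ count the nonnegative positions of gap $i$ that have even address. The $\gamma_i$ are independent and geometric, with $E[\pi\gamma_i]=1$ and $\Pr(\pi\gamma_i>s)\leq e^{1-s}$.

Let $T_j$ count the cuts at nonnegative positions of gaps $0,\ldots,j-1$. Then $T_\ell\leq n<T_{\ell+1}$, that is,
\begin{equation}\label{eq:sandwich}
\pi MT_\ell\leq\mu<\pi MT_{\ell+1}.
\end{equation}
Gap $i$ contributes $v_i\gamma_i/M$ cuts, up to an error of at most $2$. As $\pi M=\mu/n=O(1/K)$, we get
\begin{equation}\label{eq:clock}
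\pi MT_j=\sum_{i=0}^{j-1}v_i\,\pi\gamma_i+O(j/K).
\end{equation}
The mean of the sum is within $1$ of $\nu_j$. By Bernstein's inequality for independent variables with exponential tails, we have $|\pi MT_j-\nu_j|\leq t/2$ for all $0\leq j\leq K$, except with probability $2Ke^{-\Omega(t^2/K)}$. This is at most $1/L$, since $t^2/K=\Theta(L^{1/8}/\log^2L)$.

Outside the exceptional event, $\pi MT_K\geq K-t/2>\mu$, so $\ell<K$. Then \eqref{eq:sandwich} gives
\[
\mu-t/2-2\leq\nu\leq\mu+t/2,
\]
and $X_1^n$ is typical by \eqref{eq:longpar}.

For $j\geq4K$, \eqref{eq:sandwich} and \eqref{eq:clock} show that $\ell\geq j$ implies $\sum_{i<j}\pi\gamma_i\leq j/2$. This has probability $e^{-\Omega(j)}$, and so $E[\ell^2\mid\mathcal E]=O(K^2)$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, atypical sequences contribute at least $-O(bK/\sqrt L)\geq-O(1)$ to $G_n$. Adding the contribution \eqref{eq:fine} of the typical ones, we obtain
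\begin{align*}
G_n&\geq(1-1/L)\log(qL)-O(1)\\
&=\log L+\log\log L-O(1).
\end{align*}

Finally, the word $f=1^{6b+1}0^{R+6b}$ occurs in no encoding. Each inserted block of $6b$ digits is preceded by a zero, so the last $1$ of $f$ cannot belong to such a block. The zeros of $f$ would then begin a marker with two equal tags, which is impossible. Lemma \ref{lem:ergodic} thus applies, and the proof of Theorem \ref{th:main} is complete.

\section{Further Remarks}\label{sec:remarks}

\begin{rem}[Gains that last and gains that do not]
By Theorem \ref{th:converse}, no stationary source and code of mean length $L$ can keep, at all large $n$, a gain exceeding $\log L$ by a fixed amount. By \eqref{eq:exact}, this value is exact when $L$ is a power of $D$. On the other hand, Theorem \ref{th:main} gives $\log L+\log\log L-O(1)$ at any one prescribed $n\geq\log L$, however large. For large $L$, the supremum over sources and the limit in $n$ therefore cannot be exchanged.
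\end{rem}

\begin{rem}[The role of high order constraints]
For a stationary Markov source of order $d\geq1$, the gain $G_n$ is affine in $n$ for $n\geq d$. Its slope is not positive, by Theorem \ref{th:converse}, so \eqref{eq:upper} gives $G_n\leq\log(edL)$ for all $n$. To come within a constant of the largest gain, a Markov source must thus have order $\Omega(\log L)$. This quantifies the suggestion in \cite{DL08} that high order dependencies could matter: they add $\log\log L+O(1)$ to the best gain of first order sources.
\end{rem}

\begin{rem}[Sources with a given alphabet size]
As $m\to\infty$, the supremum of $G_n$ over all $n$, all stationary sources with at most $m$ symbols and all codes uniquely decodable for them is
\[
\log\log m+\log\log\log m+O(1).
\]
Indeed, $G_n>0$ forces $E[l(X_1)]<\log m$, and \eqref{eq:upper} applies. Conversely, take $L=\log m$ and $n=\lceil\log L\rceil$ in Section \ref{sec:short}. All codewords have length at most $L/2$, so there are fewer than $m$ of them.
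\end{rem}

\begin{rem}[What is left open]
We have not determined the additive constant in Theorem \ref{th:main}. The theorem also concerns the most favourable source, and the sources built here have large alphabets. Finding the best code for a prescribed constrained source remains a separate problem.
\end{rem}

\end{document}
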